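# Stable Clusters in Rotary Self-Attention: A Threshold of Order $\log\log d$ on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without positional encoding, spherical self-attention with identity weights takes almost every initial state to consensus. Ye added rotary position embeddings (RoPE) to the queries and keys, and proved regional consensus and the instability of several twisted equilibria. We determine, up to constant factors, how far in the inverse temperature $\beta$ such instability extends in large even dimension $d$. Call an equilibrium *cluster-stable* if it has no growing linear mode even after every token is duplicated. For $\beta\le c\log\log d$, every cluster-stable equilibrium is a consensus, whatever the context length, positions and frequencies. For $\beta\ge C\log\log d$, this fails. Given any frequencies that, together with $2\pi$, are rationally independent, we choose distinct integer positions for which a cluster-stable equilibrium spans $\mathbb R^d$ and an open set of initial states never reaches consensus. The lower bound applies Harnack's inequality to a perturbation determinant. The construction uses a rigid core of dimension $O(\log d)$ as a non-normal amplifier that stabilizes all remaining directions.

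## 1 Introduction

When depth is treated as time, normalized self-attention becomes a particle system on a sphere [3]. With identity weights and no positional encoding it is a gradient flow, and almost every trajectory reaches consensus [5, 6].

RoPE [2] rotates queries and keys and leaves values alone. Ye [1] showed that the resulting kernel remains reversible, although the natural energy is no longer monotone. That paper proves consensus from pairwise non-obtuse states and from open semicircles. The non-consensus equilibria that it linearizes are all unstable, and its bipodal counterexamples form a null set. One may therefore hope to recover the classical picture when the dimension is large compared with $\beta$. The question is how large it must be.

For cluster-stable equilibria, the answer is doubly exponential in $\beta$. The two exponentials have separate causes. The tendency of a configuration to slide toward a pole can be as slow as $\mathrm e^{-c\beta}$. On that time scale, the non-normal dynamics of a single token can amplify a signal by a factor exponential in $\mathrm e^{c\beta}$. Stabilizing $d$ directions takes an amplification polynomial in $d$.

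We prove the following.

1. Every cluster-stable non-consensus equilibrium satisfies $\log d\le C_0\mathrm e^{11\beta}$, with no condition on the number of tokens, the positions or the frequencies (Theorem 4.1).
2. For large even $d$, every $\beta\ge C_1\log\log d$, and frequencies rationally independent together with $2\pi$, suitable integer positions give a cluster-stable non-consensus equilibrium. All nearby states converge to non-consensus equilibria (Theorem 5.1).

Thus no almost-global consensus theorem that is uniform in the positions can hold beyond order $\log\log d$. The first result concerns equilibria only, and the positions in the second are not consecutive.

## 2 Related work and contribution boundary

**Synchronization on spheres.** Markdahl, Thunberg and Gonçalves [4] prove instability by moving all agents toward a common pole and averaging over the pole. Criscitiello, Rebjock, McRae and Boumal [5] treat attention kernels for all $\beta$ when $d\ge3$, and Polyanskiy, Rigollet and Yao [6] settle the circle. Our test fields come from this line of work. For a gradient flow, a positive value of the Hessian gives an unstable eigenvalue. The RoPE Jacobian is not self-adjoint, so that last step needs a different argument.

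**Non-consensus states of attention.** Such states are known in models with a different value path. Table 1 lists the closest ones. The separation of within-cluster and collective perturbations used below also appears in [11].

| Work | Model | Result | Difference here |
|---|---|---|---|
| Ye [1] | The present flow | Regional consensus; unstable twisted states | Arbitrary equilibria; stable examples |
| Imaizumi et al. [7] | Gradient flow of the RoPE energy | Spread energy maximizers for all $\beta>0$ | Values are not rotated |
| Altafini [8]; Yi [9] | General value matrix; causal mask in [9] | Stable non-consensus equilibria | Identity values, no mask |
| Mireles James [10] | General planar weight matrices | Periodic orbits; numerical evidence of chaos | Identity weights; dependence on $d$ |

*Table 1. Closest earlier work.*

**Tools from other fields.** Studying non-self-adjoint spectra through perturbation determinants is an established method [12]. Our construction borrows stress matrices from tensegrity theory [13], large stiffness near a loss of stability from composite materials [14], amplification by Jordan chains [15], and limited independence [17]. One design choice is guided by the parity obstruction to stable feedback control [16]. To our knowledge, neither theorem was previously known.

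## 3 RoPE spherical self-attention and cluster stability

Let $d=2r$. Identify $\mathbb R^d$ with $\mathbb C^r$, keeping the real inner product, and let $\mathbb T^r$ be the group of diagonal unitary matrices. Token $i$ has a state $x_i\in\mathbb S^{d-1}$, a rotation $R_i\in\mathbb T^r$, a key $y_i=R_ix_i$ and a mass $m_i>0$. With $P_i=I-x_ix_i^\top$, the flow is

$$
\dot x_i=F_i(x)=P_i\sum_jA_{ij}x_j,\qquad
A_{ij}=\frac{m_jW_{ij}}{Z_i},\quad W_{ij}=\mathrm e^{\beta\langle y_i,y_j\rangle},\quad Z_i=\sum_jm_jW_{ij}.
\tag{3.1}
$$

A *RoPE system*, the model of [1], has $m_i=1$ and $R_i=\operatorname{diag}(\mathrm e^{\mathrm i\omega_\ell p_i})$ for positions $p_i$ and frequencies $\omega_\ell$. General masses and rotations are a device for the proofs.

At an equilibrium, $\sum_jm_jW_{ij}x_j=\Lambda_ix_i$ for a scalar $\Lambda_i$. Put $\lambda_i=\Lambda_i/Z_i$. The Jacobian on tangent vectors is given by

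$$
Z_i(J\xi)_i=-\Lambda_i\xi_i+P_i\sum_jm_jW_{ij}\Big(\xi_j+\beta\big[\langle R_i\xi_i,y_j\rangle+\langle y_i,R_j\xi_j\rangle\big]x_j\Big).
\tag{3.2}
$$

Define also, on $x_i^\perp$,

$$
D_i=-\lambda_iI+\beta C_i,\qquad C_i\xi=\sum_jA_{ij}\langle R_i\xi,y_j\rangle P_ix_j.
\tag{3.3}
$$

To *split* a token is to replace it by copies with the same state, rotation and total mass. By (3.2), perturbations that agree on the copies still evolve by $J$. Perturbations of the copies with zero weighted sum evolve by $D_i$.

An equilibrium is **cluster-stable** if $J$ and all $D_i$ have spectrum in $\{\operatorname{Re}z\le0\}$. Equivalently, it has no growing linear mode after every token is duplicated. This is the relevant notion when each point of the configuration stands for many tokens.

Write $a\wedge b=ab^\top-ba^\top$. The symmetry of $W$ gives

$$
\sum_im_iZ_i\,F_i\wedge x_i=\sum_{i,j}m_im_jW_{ij}\,x_j\wedge x_i=0.
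\tag{3.4}
$$

So the velocity lies in $\mathcal H(x)=\{\xi:\sum_im_iZ_i\,\xi_i\wedge x_i=0\}$, as does the range of $J$ at an equilibrium. A matrix is *Hurwitz* if all its eigenvalues have negative real part. We call an equilibrium **strictly stable** if its states span $\mathbb R^d$ and $J|_{\mathcal H}$ and all $D_i$ are Hurwitz. It is then cluster-stable.

**Proposition 3.1 (Attraction and persistence).** *Let $x^\star$ be strictly stable.*

1. *The equilibria near $x^\star$ form a manifold of dimension $\binom d2$. Every state close enough to $x^\star$ converges exponentially to a nearby point of this manifold.*
2. *After a small change of the masses and rotations, there is a strictly stable equilibrium near $x^\star$.*
3. *Splitting tokens preserves strict stability.*

The proof is in Appendix A.

## 4 Instability below the threshold

**Theorem 4.1 (Dimension bound).** *There is an absolute constant $C_0$ such that, if (3.1) with $\beta\ge0$ has a cluster-stable equilibrium that is not a consensus, then*

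$$\log d\le C_0\,\mathrm e^{11\beta}.$$

The proof, in Appendix B, finds $d-1$ approximate eigenvectors of $J$ with a common approximate eigenvalue $\mu\ge\mathrm e^{-4\beta}/16$. They make $\det(z-J)/\prod_i\det(z-D_i)$ as small as $d^{-cd}$ at $z=\mu$. Cluster stability makes this ratio analytic and zero-free in the right half-plane, and Harnack's inequality then bounds $d$.

## 5 Stable clusters above the threshold

**Theorem 5.1 (Failure of almost-global consensus).** *There are absolute constants $C_1,d_1$ with the following property. Let $d\ge d_1$ be even, let $\beta\ge C_1\log\log d$, and let $2\pi,\omega_1,\dots,\omega_r$ be linearly independent over $\mathbb Q$. Then there are $n$ and distinct positive integers $p_1,\dots,p_n$ whose RoPE system has a strictly stable equilibrium. In particular, a nonempty open set of initial states converges to equilibria whose tokens span $\mathbb R^d$.*

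The frequency condition holds for $\omega_\ell=b^{-(\ell-1)/r}$ whenever the integer $b\ge2$ is not a perfect power, for example $b=500000$. Indeed, $t^r-b$ is then irreducible over $\mathbb Q$, and $\pi$ is transcendental.

**Corollary 5.2 (Order of the threshold).** *Let $\beta_c(d)$ be the infimum of the $\beta\ge0$ at which some RoPE system in dimension $d$ has a cluster-stable non-consensus equilibrium. For large even $d$,*

$$\tfrac1{11}\log\log d-O(1)\le\beta_c(d)\le C_1\log\log d.$$

The construction, in Appendices C and D, has three kinds of tokens.

- **Hubs** are heavy tokens in a core subspace of dimension $O(\log d)$. Their value–key covariance contains two long Jordan chains.
- **Relays** are light tokens placed between two hubs. They act as stiff cables and make the core rigid.
- **Triangles** of very light tokens occupy the other rotation planes. Their rotation joins the two chains. Each triangle senses the drift of the hubs into its plane, amplifies it and pushes back.

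The two ends of the joined chain have opposite parity under a symmetry of the core. This stops the many triangles from jointly destabilizing the core. It also makes their feedback respond to velocities rather than displacements. Such feedback reverses real unstable modes in pairs, so we give the core two unstable modes in each outer direction.

## 6 Limitations and open problems

Theorem 4.1 does not prove almost-global consensus. It leaves open non-stationary attractors, and equilibria that are stable only as long as their tokens are not duplicated.

Theorem 5.1 uses long contexts, finely tuned positions and very slow rates. It says nothing about the probability of non-consensus from random inputs beyond its positivity. The threshold for consecutive positions, and the best constant in Corollary 5.2, remain open. As in [1], the model has one head, identity weights, and no mask or feed-forward layer.

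## 7 Conclusion

Once clusters are allowed to split, the instability found in [1] for twisted states extends to every non-consensus equilibrium for $\beta\le c\log\log d$. Over all positions this range is optimal up to a constant factor. Beyond it, query and key rotations alone can keep an open set of states away from consensus.

## Appendix A. Structural proofs

*Proof of Proposition 3.1.* A skew matrix that annihilates a spanning set is zero. So the $\binom d2$ constraints defining $\mathcal H(x)$ are independent near $x^\star$, and $\mathcal H(x)$ varies smoothly with the state and the parameters.

In a chart at $x^\star$, let $f(x)$ be the orthogonal projection of $F(x)$ onto $\mathcal H=\mathcal H(x^\star)$. By (3.4), $F=(I+o(1))f$ as the state and parameters approach their reference values. Hence the nearby equilibria are the zeros of $f$. The derivative of $f$ along $\mathcal H$ is the invertible map $J|_{\mathcal H}$. The implicit function theorem gives the manifold and the persistence of an equilibrium, whose strict stability follows by continuity.

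Along trajectories, $\dot f=(J|_{\mathcal H}+o(1))f$. A quadratic Lyapunov function for $J|_{\mathcal H}$ shows that $f$ decays exponentially while the trajectory stays in a small neighborhood. The length of the trajectory is then $O(|f(x(0))|)$, so it stays there and converges.

Splitting adds to $\mathcal H$ the perturbations with zero weighted sum on each set of copies. The new Jacobian acts on them by the $D_i$. ∎

## Appendix B. Proof of the dimension bound

Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Singular values satisfy $\sigma_j(I-T)\le1+\sigma_j(T)$. Hence

$$\text{any product of distinctly indexed singular values of }I-T\text{ is at most }\mathrm e^{\|T\|_1}.\tag{B.1}$$

We also use that the moduli of the eigenvalues of $T$ sum to at most $\|T\|_1$.

*Proof of Theorem 4.1.* Suppose that $\log d>C_0\mathrm e^{11\beta}$, with $C_0$ large. Normalize $\sum_i m_i=1$, and put $\bar Z=\sum_i m_iZ_i$ and $\pi_i=m_iZ_i/\bar Z$. Norms on tuples are weighted by $\pi$. Then $A$ is a self-adjoint contraction with $\operatorname{tr}A\le\mathrm e^{2\beta}$. Since $\|C_i\|_1\le1$ and $\operatorname{tr}D_i\le0$,

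$$\lambda_i\ge-\frac{\beta}{d-1}\ge-\frac{\mathrm e^{-4\beta}}{64}.\tag{B.2}$$

**Step 1: a scalar growth rate.** Let $\mu\le2$ be the top eigenvalue of $L=A-\operatorname{diag}(\lambda_i)$. Every coordinate of $(x_i)_i$ lies in $\ker L$. Put $\bar x=\sum_i m_ix_i$ and $v=1-|\bar x|^2$. Then

$$
\mu\ge\langle\mathbf 1,L\mathbf 1\rangle=\bar Z^{-1}\sum_{i,j}m_im_jW_{ij}(1-\langle x_i,x_j\rangle)\ge\mathrm e^{-2\beta}v,
$$

$$
|\lambda_ix_i-\bar x|^2\le\sum_jA_{ij}|x_j-\bar x|^2\le\mathrm e^{2\beta}v.
$$

Suppose that $v\le\mathrm e^{-2\beta}/16$. Then $|\lambda_i|>1/2$ and $\lambda_i\langle x_i,\bar x\rangle>0$. By (B.2), $(\langle x_i,\bar x\rangle)_i$ is a positive vector in $\ker L$. By Perron–Frobenius it spans the kernel, which forces consensus. Therefore

$$\mu\ge\mathrm e^{-4\beta}/16.\tag{B.3}$$

**Step 2: the gain of one token.** Let $\operatorname{Re}z\ge\mu/2$ and $w=z+\lambda_i$, so that $|w|\ge\mu/4$. Write $z-D_i=w(I-E)$, where $\|E\|_1\le4\beta/\mu$. An eigenvalue $\gamma$ of $\beta C_i$ satisfies $|w-\gamma|\ge\mu/2$, because $\gamma-\lambda_i$ is an eigenvalue of $D_i$. Thus

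$$
|\det(I-E)|^{-1}=\prod_\gamma\Big|1+\frac{\gamma}{w-\gamma}\Big|\le\mathrm e^{2\beta/\mu}.
$$

By (B.1), $\|(z-D_i)^{-1}\|\le\Gamma:=4\mu^{-1}\mathrm e^{6\beta/\mu}$. Our assumption on $d$ and (B.3) give $(1+2\beta)\Gamma\le d^{1/4}$. The identity $(z-D_i)^{-1}=w^{-1}\big(I+\beta C_i(z-D_i)^{-1}\big)$ then yields

$$\|(z-D_i)^{-1}\|_2\le8\sqrt d/\mu.\tag{B.4}$$

**Step 3: the determinant.** Let $D=\bigoplus_iD_i$. By the Schur product theorem, $W_{ij}=\langle\varphi_i,\varphi_j\rangle$ for some vectors $\varphi_i$. Formula (3.2) gives $J-D=U^*V$, where

$$
U\xi=\bar Z^{-1/2}\sum_im_i\,\varphi_i\otimes\big(\xi_i\oplus\sqrt\beta\,y_i\otimes\xi_i\big),\qquad
V\xi=\bar Z^{-1/2}\sum_im_i\,\varphi_i\otimes\big(\xi_i\oplus\sqrt\beta\,R_i\xi_i\otimes x_i\big).
$$

On the tangent space of token $i$, each of $U,V$ has squared norm $(1+\beta)A_{ii}$. By (B.4), $T(z)=(z-D)^{-1}(J-D)$ satisfies

$$
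\|T(z)\|_1\le\|(z-D)^{-1}U^*\|_2\,\|V\|_2\le dM,\qquad M=8(1+\beta)\mathrm e^{2\beta}/\mu.
$$

The matrix $I-T(z)=(z-D)^{-1}(z-J)$ is invertible. So

$$h(z)=dM-\log|\det(I-T(z))|$$

is harmonic and nonnegative on $\operatorname{Re}z>\mu/2$.

Both $\|D\|$ and $\|J-D\|$ are at most $1+\beta$. At $z_0=3(1+\beta)$ we therefore have $\|T\|\le1/2$ and $h(z_0)\le3dM$. Harnack's inequality in the half-plane gives

$$h(\mu)\le\frac{2z_0}{\mu}h(z_0)\le\frac{18(1+\beta)M}{\mu}\,d.\tag{B.5}$$

**Step 4: approximate eigenvectors.** Let $Lf=\mu f$ with $\|f\|=1$, and define $\Psi e=(f_iP_ie)_i$ for $e\in\mathbb R^d$. Then $\Psi^*\Psi=I-\sum_i\pi_if_i^2x_ix_i^\top$. The subtracted matrix has trace one, so $\Psi^*\Psi\ge1/2$ on a subspace of dimension $d-1$. By (3.2),

$$
((J-\mu)\Psi e)_i=\beta f_iC_iP_ie+\sum_jA_{ij}f_j\big(\beta\langle y_i,R_jP_je\rangle-\langle x_j,e\rangle\big)P_ix_j.
$$

Hence $\|(J-\mu)\Psi\|_2\le1+2\beta$. The squares of the $d-1$ smallest singular values of $I-T(\mu)$ thus sum to at most $2\Gamma^2(1+2\beta)^2\le2\sqrt d$. Apply the arithmetic–geometric mean inequality to these, and (B.1) to the others:

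$$h(\mu)\ge\frac{d-1}2\log\frac{d-1}{2\sqrt d}\ge\frac15d\log d.$$

With (B.3) and (B.5), this gives $\log d=O((1+\beta)^2\mathrm e^{10\beta})$, a contradiction for large $C_0$. ∎

## Appendix C. Construction of the rigid core

Fix a large absolute constant $B$ and put

$$k=\lceil\log d\rceil,\qquad\Theta=\mathrm e^{\beta/B},\qquad\eta=\mathrm e^{-\beta/100}.$$

Assume $\beta\ge20B\log k$, so that $\Theta\ge k^{20}$. The symbol $o(1)$ refers to $d\to\infty$ with $B$ fixed, uniformly in $\beta$.

We write $O^*(a)$ for $O(\Theta^Ca)$ with $C$ **independent of $B$**. For example, $k$ and $\beta$ are $O^*(1)$. Only finitely many exponents $C$ occur. We choose $B$ so that each $O^*(\eta)$ is smaller than every inverse power of $\Theta$ needed below, and then take $d$ large.

The core lies in $E_0=\mathbb C^{2k}$. Let $Q$ exchange coordinates $\ell$ and $k+\ell$ for all $\ell\le k$. All maps are treated as real-linear, and are complexified when we discuss spectra. Norms on tuples are now unweighted. The *force* on token $i$ means $m_iZ_iF_i$.

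### C.1 Hubs and target tensions

**Lemma C.1.** *There is a $Q$-invariant family of $N\asymp k^5$ pairs $(x_i,y_i)\in E_0^2$, with all $8k$ real coordinates equal to $\pm(4k)^{-1/2}$, such that:*

1. *every product of one to four distinct real coordinates sums to zero over the family;*
2. *for any three distinct members, each of the $16^3$ possible patterns of complex entries occurs in a fraction $16^{-3}+o(1)$ of the planes.*

*Proof.* Take $2^s\asymp k^5$. For each real coordinate choose an independent uniform affine function on $\mathbb F_2^s$, and let its values give the signs of $2^s$ pairs. Adjoin their images under $Q$. With probability $1-O(1/k)$, any four of the linear parts are independent, which gives (1).

In each plane, the entries of three distinct members are independent and uniform. The first $k$ planes are mutually independent, as are the last $k$. Hoeffding's inequality and a union bound give (2). ∎

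These pairs are the states and keys of the hubs. All complex entries have the same modulus, so $y_i=R_ix_i$ with $R_i\in\mathbb T^{2k}$. For $i\ne j$ we have $c_{ij}:=\langle x_i,x_j\rangle=o(1)$ and $W_{ij}\le\Theta$.

For tangent vectors at the hubs, put $\delta_{ij}=\langle\xi_i,x_j\rangle+\langle\xi_j,x_i\rangle$. Since $\sum_ix_ix_i^\top=\frac N{4k}I$,

$$
\sum_{i<j}\delta_{ij}^2=\frac N{4k}|\xi|^2+\operatorname{tr}\Big[\Big(\sum_i\xi_ix_i^\top\Big)^2\Big]\ge\frac N{4k}|\xi|^2-\Big\|\sum_i\xi_i\wedge x_i\Big\|_2^2.
\tag{C.1}
$$

Let $\mathbf c_\ell$ be the standard basis of $\mathbb C^{2k}$. For $\ell\le k$, define the $Q$-even and $Q$-odd vectors

$$e_\ell^+=(\mathbf c_\ell+\mathbf c_{k+\ell})/\sqrt2,\qquad e_\ell^-=\mathrm i(\mathbf c_\ell-\mathbf c_{k+\ell})/\sqrt2.$$

Let $\mathsf N$ act by

$$e_1^-\mapsto e_2^-\mapsto\cdots\mapsto e_k^-\mapsto0,\qquad e_k^+\mapsto e_{k-1}^+\mapsto\cdots\mapsto e_1^+\mapsto0,$$

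and by zero on the orthogonal complement. Set

$$G=\Theta^{-2}(I-\Theta\mathsf N),\qquad m_i=1+\frac{16k^2}{N\beta}\langle x_i,Gy_i\rangle=1+O(1/\Theta).$$

Lemma C.1(1) gives

$$\sum_im_ix_i=0,\qquad\beta\sum_im_ix_iy_i^\top=G.\tag{C.2}$$

Let $X,Y$ be the real matrices with rows $x_i^\top,y_i^\top$, and let $M=\operatorname{diag}(m_i)$. Let $\Pi$ be the orthogonal projection onto the column space of $MX$. Put $\mathbf h=\mathbf 1/\sqrt N$, and let $\mathbf f$ be the normalized projection of $M^{-1}Ye_1^+$ onto $\mathbf h^\perp$. Then $\Pi\mathbf h=\Pi\mathbf f=0$ and $|\mathbf f_i|\le(\sqrt2+o(1))/\sqrt N$. Define

$$
\mathbf p=\frac{2\mathbf h+\mathbf f}{\sqrt5},\qquad\mathbf q=\frac{\mathbf h-2\mathbf f}{\sqrt5},\qquad
S=(\mu_1+1)\mathbf p\mathbf p^\top+2\mathbf q\mathbf q^\top-I,\qquad\mu_1=N\Theta^2.
$$

The eigenvalues of $S$ are $\mu_1$, $1$ and $-1$. All entries of $\mathbf p$ are positive and of order $N^{-1/2}$, and $(S+\Pi)MX=0$. So the *tensions* $\tau_{ij}=m_im_j(S+\Pi)_{ij}$ satisfy

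$$\tau_{ij}\asymp\Theta^2,\qquad\sum_j\tau_{ij}x_j=0.\tag{C.3}$$

All these data are $Q$-invariant.

### C.2 Cables

In the *ideal system* we delete all relay–relay weights, including self-weights. We also delete the weights between a relay and every hub other than its two endpoints. A star denotes a relay.

**Lemma C.2.** *For hubs $i\ne j$ there are sixteen relays with the following properties in the ideal system.*

1. *Each is at rest at $x_*=ax_i+bx_j$, with $a,b\asymp1$. Its scores $\langle y_*,\cdot\rangle$ are at least $0.51$ with $y_i,y_j$ and at most $0.27$ with the other hub keys.*
2. *Each exerts the forces $\tau_*P_ix_j$ and $\tau_*P_jx_i$ on its endpoints, where $\tau_*=m_*\Lambda_*ab$ and $\sum_*\tau_*=\tau_{ij}-m_im_jW_{ij}$.*
3. *$\|(z-D_*)^{-1}\|=O^*(1)$ for $\operatorname{Re}z\ge0$.*
4. *Displace the hubs by $\xi_i,\xi_j$ and let the relays take their linearized rest positions. The total relay force on hub $i$ changes by*
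$$-K_{ij}\delta_{ij}P_ix_j+O(\beta\Theta^2)(|\xi_i|+|\xi_j|),$$
*and symmetrically for hub $j$, with one constant $K_{ij}\asymp\beta\Theta^3$.*

*Proof.* Let $x_\pm$ be the unit vectors along $x_j\pm x_i$. Write

$$x(t)=x_+\cos t+x_-\sin t=a(t)x_i+b(t)x_j,$$

$$\phi=\log(b/a),\qquad z_1=\phi\cos t-\phi'\sin t,\qquad z_2=\phi\sin t+\phi'\cos t.$$

The functions $\phi,z_1$ are odd, and $ab,z_2$ are even.

**Sample points.** If $c_{ij}=0$, then $\phi=\log\tan(\pi/4+t)$. In that case $\sin t$, $z_1\cos t$, $z_2\sin t$ and $\phi ab$ have the same span as $\sin t$, $\phi$, $\tan2t$ and $\phi\cos2t$. The latter have different orders of magnitude as $t\uparrow\pi/4$, so they are linearly independent.

By analyticity and Cramer's rule, there are eight fixed points $t_\nu\in(-0.01,0.01)$, symmetric about zero, and nonzero weights $g_\nu$, odd under this symmetry, such that

$$\sum g_\nu\sin t_\nu=\sum g_\nu z_1\cos t_\nu=\sum g_\nu z_2\sin t_\nu=0,\qquad\sum g_\nu\phi ab=1.$$

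Here all functions are evaluated at $t_\nu$. For $c_{ij}=o(1)$ the same points work, with $|g_\nu|\asymp1$. Using parity as well,

$$
\sum_\nu g_\nu\,\chi(t_\nu)\,(\cos t_\nu,\sin t_\nu)=0\quad\text{for }\chi\in\{1,z_1,z_2\},\qquad\sum_\nu|g_\nu|\sin t_\nu=0.
\tag{C.4}
$$

**Rotations.** Sort the planes into sixteen classes by the ratios $(x_{j\ell}/x_{i\ell},\,y_{j\ell}/y_{i\ell})\in\{\pm1,\pm\mathrm i\}^2$. Each class has frequency $1/16+o(1)$. At $x(t_\nu)$ place two relays of equal mass, with rotations $\rho$ chosen as follows.

- If neither ratio is $-1$, make $\rho_\ell x_{+,\ell}$ a positive multiple of $y_{i\ell}+y_{j\ell}$.
- In class $(-1,1)$, make $\rho_\ell x_{-,\ell}$ a positive multiple of $\operatorname{sgn}(g_\nu)y_{i\ell}$.
- In each of the classes $(-1,\pm\mathrm i)$ and $(\pm\mathrm i,-1)$, take $\rho_\ell=\pm y_{i\ell}/x_{i\ell}$, with signs alternating along the class and independent of $\nu$.
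- In class $(1,-1)$, take $\rho_\ell=\big(\gamma_1\pm\mathrm i\sqrt{1-\gamma_1^2}\big)y_{i\ell}/x_{i\ell}$. In class $(-1,-1)$, do the same with $\gamma_2$. The two relays use opposite signs.

Put $\Delta(t)=\beta\langle\rho x(t),y_j-y_i\rangle$. The first three items contribute $o(1)$ to $\langle\rho x_\pm,y_j-y_i\rangle$, independently of $\nu$. In the first item this is because the classes $(\pm\mathrm i,\pm\mathrm i)$ cancel in pairs. The last item adds multiples of $\gamma_1$ and $\gamma_2$, respectively, with coefficients of order one. So we can choose $\gamma_1,\gamma_2=o(1)$ such that

$$\Delta(t_\nu)=\phi(t_\nu)-\log(m_j/m_i),\qquad\Delta'(t_\nu)=(1-1/\Theta)\,\phi'(t_\nu).\tag{C.5}$$

Up to $O(1/(\beta\Theta))$, the numbers $\gamma_1$ and $\gamma_2$ are fixed affine functions of $z_1(t_\nu)$ and $z_2(t_\nu)$.

The first equation in (C.5) says that $m_iW_{*i}=\Lambda_*a$ and $m_jW_{*j}=\Lambda_*b$. Hence the relay is at rest and exerts forces of the form in (2).

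**Scores.** Averaging over the classes gives

$$
\tfrac12\langle\rho x(t),y_i+y_j\rangle=\Big(\tfrac{4+3\sqrt2}{16}+o(1)\Big)\cos t+\Big(\operatorname{sgn}(g_\nu)\tfrac{\sqrt2}{16}+o(1)\Big)\sin t.
\tag{C.6}
$$

The first constant is $\sqrt2\,\big((1+\sqrt2)/4\big)^2>0.515$, and $\Delta=O(1)$. So both endpoint scores exceed $0.51$.

For a third hub, the planes in the first item contribute $o(1)$ to its score with $\rho x_+$, by Lemma C.1(2). The planes with key ratio $-1$ contribute at most $1/4+o(1)$, by Cauchy–Schwarz, and $x_+$ vanishes on the rest. The term $x_-\sin t$ adds at most $0.01$. This proves (1).

**Response of a relay.** A relay is attracted to the normalization of $m_iW_{*i}x_i+m_jW_{*j}x_j$. With $\lambda_*=1/(a+b)$, its linearized equation is

$$
\lambda_*^{-1}\dot\xi_*=-\xi_*+P_*(a\xi_i+b\xi_j)+\frac{\beta x'}{\phi'}\Big(\langle\rho\xi_*,y_j-y_i\rangle+\langle\rho x_*,R_j\xi_j-R_i\xi_i\rangle\Big).
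$$

So $D_*$ is $-\lambda_*I$ plus a rank-one map of norm $O(\beta)$. By (C.5), its exceptional eigenvalue is $-\lambda_*/\Theta$, with eigenvector $x'$. This proves (3). The rest position is

$$\xi_*=P_*(a\xi_i+b\xi_j)+\Theta\,r_*\,x'/\phi',$$

$$r_*=\beta\langle\rho(a\xi_i+b\xi_j),y_j-y_i\rangle+\beta\langle\rho x_*,R_j\xi_j-R_i\xi_i\rangle-\Delta\,ab\,\delta_{ij}.$$

Let $r_\nu$ be the average of $r_*$ over the two relays at $t_\nu$. Summed against $g_\nu$, the first two terms cancel plane by plane, by (C.4), apart from the error in $\gamma_1,\gamma_2$. In class $(-1,1)$ this uses $y_{j\ell}=y_{i\ell}$, $x_{+,\ell}=0$ and the last identity of (C.4). Thus

$$\sum_\nu g_\nu r_\nu=-\delta_{ij}+O(1/\Theta)(|\xi_i|+|\xi_j|).\tag{C.7}$$

**Masses.** Moving a relay along $x'$ changes its force on hub $i$ at the rate $\tau_*w_\nu P_ix_j$, where $w_\nu=\beta\langle\rho x',y_i\rangle+b'/b$. For hub $j$, the coefficient is $w_\nu-\phi'/\Theta$. By (C.5) and (C.6), $w_\nu$ has the sign of $g_\nu$ and $|w_\nu|\asymp\beta$.

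Choose masses so that the two relays at $t_\nu$ have total tension $\kappa g_\nu\phi'(t_\nu)/w_\nu>0$. Choose $\kappa\asymp\beta\Theta^2$ so that (2) holds. The terms $\Theta r_*x'/\phi'$ then change the force on hub $i$ by $\kappa\Theta\sum_\nu g_\nu r_\nu\,P_ix_j$. All other terms, and the discrepancy at hub $j$, are $O(\beta\Theta^2)(|\xi_i|+|\xi_j|)$. Now (C.7) gives (4) with $K_{ij}=\kappa\Theta$. ∎

Install a cable on every pair of hubs. Then adjoin the $Q$-images of all relays and halve the relay masses. The result is $Q$-invariant and retains properties (1)–(4). By (C.3), it is an equilibrium of the ideal system.

### C.3 The exact core

There are $O^*(1)$ tokens, and

$$
m_*=O^*(\mathrm e^{-0.51\beta}),\qquad Z_*\gtrsim\mathrm e^{0.51\beta},\qquad m_*Z_*=O^*(1),\qquad Z_i=m_i\mathrm e^\beta+O^*(1)\ \text{ for hubs}.
\tag{C.8}
$$

Restoring the deleted weights adds attention weights $O^*(\mathrm e^{-0.02\beta})$ to the relay rows. It adds forces $O^*(\mathrm e^{-0.24\beta})$ to the hubs. So relay velocities and hub forces change by $O^*(\eta)$. The same holds for their first two derivatives within distance $1/\beta$ of our configuration, since each derivative costs a factor $O(\beta)$.

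**Proposition C.3.** *After changing the relay states and the logarithms of all masses by $O^*(\eta)$, we obtain a $Q$-invariant equilibrium of (3.1) in $E_0$. It satisfies (C.2) exactly, with sums over hubs and relays. All its $D_i$ are Hurwitz, and*

$$\|(z-J|_{\mathcal H})^{-1}\|\le\mathrm e^{2\beta}\qquad(\operatorname{Re}z\ge0).\tag{C.9}$$

*These stability statements remain true if a common number in $[0,1]$ is added to every $Z_i$.*

*Proof.* Keep the hub states fixed. Consider the map from the masses and relay states to three outputs: the errors in (C.2), the relay velocities, and the projection of the hub forces onto $\mathcal H_0=\{\xi:\sum_{\rm hubs}\xi_i\wedge x_i=0\}$.

In the ideal system, with (C.2) summed over hubs, the derivative of this map is block triangular. Its diagonal blocks have right inverses of norm $O^*(1)$:

- hub masses control (C.2), by Lemma C.1(1);
- relay states control relay velocities, by Lemma C.2(3);
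- rescaling the masses of a cable adds a multiple of $(P_ix_j,P_jx_i)$ to the hub forces, and these vectors control $\mathcal H_0$, by (C.1).

The true map therefore has value $O^*(\eta)$, a derivative with right inverse $O^*(1)$, and second derivatives $O^*(1)$. Newton's iteration with the frozen Moore–Penrose inverse converges to a zero at distance $O^*(\eta)$. The iteration commutes with $Q$. At the zero the relays are at rest, so (3.4) places the hub forces in $\mathcal H_0$. They therefore vanish.

The relay blocks $D_*$ remain Hurwitz by Lemma C.2(3). For hubs, $D_i=-I+O^*(\mathrm e^{-\beta})$.

Now let $\xi\in\mathcal H$ and $(z-J)\xi=\xi'$, with $\operatorname{Re}z\ge0$. Write $\xi_H$ for the hub part. The relay equations show that the relay part is $O^*(|\xi_H|+|\xi'|)$. They also show that it differs from the ideal rest position by $O^*((|z|+\eta)|\xi_H|+|\xi'|)$. So we may assume $|\xi'|\le|\xi_H|$. Multiply the hub equations by $m_iZ_i$, pair them with $\xi_H$, and use Lemma C.2(4):

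$$
\Big|z\sum_{\rm hubs}m_iZ_i|\xi_i|^2+\sum_{i<j}K_{ij}|\delta_{ij}|^2\Big|
\le\big(O(N\beta\Theta^2)+O^*(|z|+\eta)\big)|\xi_H|^2+O^*(\mathrm e^\beta)|\xi'||\xi_H|.
$$

The constraint $\xi\in\mathcal H$ and (C.8) give $\|\sum_{\rm hubs}\xi_i\wedge x_i\|_2=o(|\xi_H|)$. By (C.1) and $\operatorname{Re}z\ge0$, the left side is at least a constant times $(\mathrm e^\beta|z|+N\beta\Theta^3/k)|\xi_H|^2$. This absorbs the first term on the right and proves (C.9). Adding a number in $[0,1]$ to the $Z_i$ changes none of these estimates. ∎

## Appendix D. Stabilization of the outer planes

### D.1 The amplifier

Let $R\in\mathbb T^{2k}$ have entries $-\mathrm e^{\mathrm i\pi/4}$ and $-\mathrm e^{-\mathrm i\pi/4}$ in planes $k$ and $2k$, and $-1$ elsewhere. Then $R'=-R$ rotates $\operatorname{span}(e_k^+,e_k^-)$ by $\pi/4$.

**Lemma D.1.** *The matrix $GR$ is Hurwitz. For $\operatorname{Re}w\ge0$ and $s=\Theta^2w$,*

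$$
R(w-GR)^{-1}=-G^{-1}+\frac{w\,\Theta^{2k+2}}{\sqrt2}\Big(\vartheta(s)\,e_1^+(e_1^-)^\top+O(k/\Theta)\Big),
\tag{D.1}
$$

*where $\|G^{-1}\|=O(\Theta^{k+1})$ and*

$$\vartheta(s)=(1+s)^{2-2k}(1+\sqrt2s+s^2)^{-1},\qquad|\vartheta(s)|\le1.$$

*In the norm $|x_{\rm odd}|+\Theta^{-k}|x_{\rm even}|$ defined by $Q$, the resolvent $(w-GR)^{-1}$ has norm $O(\Theta^{k+2})$.*

*Proof.* Give $e_\ell^-$ level $\ell$ and $e_\ell^+$ level $2k-\ell$. The map $\mathsf N$ raises the level by one. The map $R'$ preserves levels and the orthogonal complement of the chains. Hence $GR$ has the spectrum of $-\Theta^{-2}R'$, and

$$
(w-GR)^{-1}=\Theta^2\sum_{j=0}^{2k-2}\Theta^j\big[(s+R')^{-1}\mathsf NR'\big]^j(s+R')^{-1},\qquad G^{-1}=\Theta^2\sum_{j=0}^{k-1}\Theta^j\mathsf N^j.
$$

The norm of $(s+R')^{-1}$ is at most $\sqrt2$, and at most $1$ on levels other than $k$. So each coefficient of $\Theta^j$ in the first sum has norm at most $\sqrt2$.

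Odd chain vectors have level at most $k$, and even ones have level at least $k$. The parity-preserving blocks of the resolvent are therefore $O(\Theta^{k+1})$. The odd-to-even block is $O(\Theta^{2k})$, and the even-to-odd block is $O(\Theta^2)$. This gives the last assertion.

Next, $R(w-GR)^{-1}=-G^{-1}+wG^{-1}(w-GR)^{-1}$. In the product of the two series, the part raising the level by $2k-2$ is a multiple of $e_1^+(e_1^-)^\top$. The remainder is $O(k\Theta^{2k+1})$. Since $G^{-1}$ preserves parity, the multiple can be read from

$$
\langle e_1^+,R(w-GR)^{-1}e_1^-\rangle=-\Theta^{2k}(1+s)^{2-2k}\langle e_k^+,R'(s+R')^{-1}e_k^-\rangle=\frac{\Theta^{2k}s\,\vartheta(s)}{\sqrt2}.
$$

Finally, $|\vartheta|\le1$ on the imaginary axis, and hence on the half-plane. ∎

### D.2 Triangles and their linearization

Write $\mathbb C^r=E_0\oplus E_1\oplus\dots\oplus E_{r'}$, where $r'=r-2k\le\mathrm e^k$. In each outer plane $E_\alpha$, put three tokens of mass $m_\circ$ at the cube roots of unity. Their rotation is $1$ on $E_\alpha$, $-1$ on the other outer planes, and $R$ on $E_0$.

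Core token $i$ acts on all outer planes by $\sigma_i=-\operatorname{sgn}\langle x_i,e_1^-\rangle$, with either sign in case of a tie.

Tokens in different summands have score zero, and the states in each summand have weighted sum zero. So this configuration is an equilibrium, and it spans $\mathbb R^d$. Let $Z_\circ$ be the common value of $Z_i$ on the triangles, and define $m_\circ>0$ by

$$3\beta^2m_\circ Z_\circ\Theta^{2k+2}=80k\,\mathrm e^\beta/N.\tag{D.2}$$

Then $m_\circ\le\Theta^{B-2k}$ and $Z_\circ\sim N$. Each core denominator increases by $3r'm_\circ\le1$.

Put $\epsilon=\mathrm e^{-\beta/2}$ and $\Lambda_\circ=m_\circ(\mathrm e^\beta-\epsilon)$. For a triangle token, $Z_\circ D_i$ is block diagonal, with blocks

$$GR-\Lambda_\circ\ \text{ on }E_0,\qquad\tfrac32\beta m_\circ\epsilon-\Lambda_\circ\ \text{ in its own plane},\qquad-\tfrac32\beta m_\circ-\Lambda_\circ\ \text{ elsewhere}.$$

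For a core token, the new blocks of $Z_iD_i$ are $-\Lambda_i\pm\frac32\beta m_\circ$. So all $D_i$ are Hurwitz. It remains to treat $J|_{\mathcal H}$.

Consider the triangle token at $x\in E_\alpha$. The component of its perturbation in $E_\gamma$, for $\gamma\ne\alpha$ and including $\gamma=0$, can be written uniquely as $v_\alpha^\gamma+\Phi_\alpha^\gamma x$. Here $\Phi_\alpha^\gamma:E_\alpha\to E_\gamma$ is real-linear. On $\mathcal H$, the three angular displacements within $E_\alpha$ sum to zero, so they equal $\langle\mathrm ix,v_\alpha^\alpha\rangle$ for some $v_\alpha^\alpha\in E_\alpha$.

Let $U^\gamma$ be the $E_\gamma$ component of $\sum_im_i\xi_i$, summed over all tokens. A triangle has $\sum x=0$ and $\sum xx^\top=\frac32I$. For distinct outer indices $\alpha,\gamma$, formula (3.2) therefore gives

$$Z_\circ\dot v_\alpha^0=(GR-\kappa_0m_\circ)v_\alpha^0+U^0,\tag{D.3}$$

$$Z_\circ\dot v_\alpha^\alpha=-\kappa_1m_\circ v_\alpha^\alpha+U^\alpha,\qquad Z_\circ\dot v_\gamma^\alpha=-\kappa_2m_\circ v_\gamma^\alpha+U^\alpha,\tag{D.4}$$

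$$Z_\circ\dot\Phi_\alpha^\gamma=-\tfrac32\beta m_\circ\big(\Phi_\alpha^\gamma+(\Phi_\gamma^\alpha)^\top\big).\tag{D.5}$$

The constants $\kappa_0=3(1-\epsilon)$, $\kappa_1=\frac32-3\epsilon(\frac12+\frac34\beta)$ and $\kappa_2=\kappa_0+\frac32\beta$ are positive.

The $E_0$ components of the core obey the equations of Proposition C.3, with the additional velocity $P_iV^0/Z_i$. Here $V^0=3m_\circ\sum_\alpha v_\alpha^0$.

For the remaining variables, fix $\mathbf n$ in an orthonormal basis of $E_\alpha$. Put $u_i=\langle\mathbf n,\xi_i\rangle$ for core tokens, and

$$
\psi=\Phi_\alpha^0\mathbf n,\qquad\varrho=\sum_{\rm core}m_j\sigma_ju_jx_j,\qquad V=\Big\langle\mathbf n,\ \tfrac32m_\circ v_\alpha^\alpha+3m_\circ\sum_{\gamma\ne\alpha}v_\gamma^\alpha\Big\rangle.
$$

Then

$$
\begin{aligned}
Z_i\dot u_i&=\sum_{j\in\rm core}m_jW_{ij}u_j-\Lambda_iu_i+V+\tfrac32\beta m_\circ\big(\sigma_iu_i+\langle y_i,R\psi\rangle\big),\\
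Z_\circ\dot\psi&=GR\psi+\beta\varrho.
\end{aligned}
\tag{D.6}
$$

The other constraints defining $\mathcal H$ are those of the core itself, together with

$$\Phi_\alpha^\gamma=(\Phi_\gamma^\alpha)^\top,\qquad\sum_{\rm core}m_iZ_iu_ix_i=\tfrac32m_\circ Z_\circ\psi.\tag{D.7}$$

Thus $J|_{\mathcal H}$ splits into three types of blocks. The blocks (D.5) are Hurwitz by (D.7). For the other two types, we show that a solution proportional to $\mathrm e^{zt}$ with $\operatorname{Re}z\ge0$ must vanish.

### D.3 Motion inside the core subspace

The forcing $(P_iV^0/Z_i)_i$ satisfies the core constraint, because $\sum_{\rm core}m_ix_i=0$. By (C.9), $U^0=\mathcal R(z)V^0$ with $\|\mathcal R(z)\|\le\mathrm e^{3\beta}$. The core is $Q$-invariant, so $\mathcal R(z)$ commutes with $Q$. It therefore obeys the same bound in the weighted norm of Lemma D.1. By (D.3),

$$V^0=3m_\circ r'\,(Z_\circ z+\kappa_0m_\circ-GR)^{-1}\mathcal R(z)V^0.$$

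In the weighted norm, the operator on the right is $O(\mathrm e^k\Theta^{4B+2-k})=o(1)$. Hence $V^0=0$. The core components and all $v_\alpha^0$ then vanish.

### D.4 Motion in an outer direction

Put $\zeta=\mathrm e^\beta z$, and let $\tilde u=(m_iu_i)$, indexed by the hubs. Write $\mathcal E$ for any term of size $O^*(\eta)(1+|\zeta|)(|\tilde u|+|V|)$.

**Reduction to the hubs.** By (D.1), (D.2) and (D.6),

$$
\tfrac32\beta m_\circ R\psi=\frac{20\sqrt2\,k}{N}\,\zeta\Big(\vartheta\,e_1^+(e_1^-)^\top+O(k/\Theta)\Big)\varrho+O^*(\eta)|\varrho|,
\tag{D.8}
$$

where $\vartheta=\vartheta(\Theta^2Z_\circ z)$. A relay row of (D.6) reads

$$
(z+\lambda_*)u_*=\lambda_*(au_i+bu_j)+O^*(\eta)|u|+O^*(\mathrm e^{-0.51\beta})\big(|V|+(1+|\zeta|)|\varrho|\big).
$$

Since $|z+\lambda_*|\gtrsim1+|z|$, the relay components are $O^*(|\tilde u|+|V|+\mathrm e^{0.49\beta}|\varrho|)$. Their masses are $O^*(\mathrm e^{-0.51\beta})$. So they contribute only $O^*(\eta)(|\tilde u|+|V|)$ to $\varrho$ and to $\sum_{\rm core}m_iu_i$. Returning to the relay row gives $u_*=au_i+bu_j+\mathcal E$.

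In the row of hub $i$, multiplied by $m_i$, this relay contributes

$$m_im_*W_{i*}\big(u_*-\langle x_*,x_i\rangle u_i\big)=\tau_*(u_j-c_{ij}u_i)+\mathcal E.$$

By Lemma C.2(2) and (C.3), the first two terms on the right of the hub rows of (D.6) therefore equal $(S+\Pi)\tilde u+\mathcal E$. Dividing the second constraint in (D.7) by $\mathrm e^\beta$, and using (C.8) and (D.8), gives $\Pi\tilde u=\mathcal E$.

By the definition of $\mathbf f$ and Lemma C.1(1),

$$
Ye_1^+=\sqrt{\tfrac N{4k}}\,(\mathbf f+o(1)),\qquad\big(\sigma_i\langle x_i,e_1^-\rangle\big)_i=-\sqrt{\tfrac N{8k}}\,(\mathbf h+\mathbf h').
$$

Here $\mathbf h'$ is a unit vector proportional to a product of two real coordinates of $x_i$. It is orthogonal to $\mathbf h$ and to $Ye_1^+$. Since $\|X\|=\|Y\|=\sqrt{N/4k}$, the hub equations become

$$
\big[\zeta(I+\mathcal K)-S\big]\tilde u=V\mathbf 1+\mathcal E,\qquad\mathcal K=5\vartheta\,\mathbf f(\mathbf h+\mathbf h')^\top+o(1).
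\tag{D.9}
$$

**The reduced matrix.** We claim that, for $\operatorname{Re}\zeta\ge0$,

$$\big\|[\zeta(I+\mathcal K)-S]^{-1}\big\|=O\big((1+|\zeta|)^{-1}\big).\tag{D.10}$$

For $|\zeta|\le1/20$, this follows from $\|S^{-1}\|=1$ and $\|I+\mathcal K\|\le9$.

For $|\zeta|\ge\mathrm e^{\beta/2}$, we have $S/\zeta=o(1)$. The rank-one part of $\mathcal K$ has bounded norm and trace $o(1)$, so $(I+\mathcal K)^{-1}=O(1)$.

In the remaining range, $\vartheta=1+o(1)$. Up to $o(1)$, the matrix $I+\mathcal K-S/\zeta$ is block triangular with respect to $\operatorname{span}(\mathbf p,\mathbf q)$ and its complement. Its off-diagonal block is bounded, and its diagonal blocks are

$$\begin{pmatrix}3-\mu_1/\zeta&1\\-4&-1-1/\zeta\end{pmatrix}\qquad\text{and}\qquad(1+1/\zeta)I.$$

The determinant of the first block is

$$1+\frac{\mu_1-3}{\zeta}+\frac{\mu_1}{\zeta^2}=\Big(1+\frac{\nu_1}\zeta\Big)\Big(1+\frac{\nu_2}\zeta\Big),\qquad\nu_1,\nu_2>0,\quad\nu_1\sim\mu_1.$$

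Its modulus is at least a constant times $1+\mu_1/|\zeta|$, which also bounds the entries up to a constant. So both blocks have bounded inverses, and (D.10) follows.

**Closing the loop.** By (D.9) and (D.10), $|\tilde u|=O(\sqrt N)|V|$. If $V=0$, then $u$ and $\psi$ vanish, and by (D.4) so does the rest of the block.

Suppose that $V\ne0$, and put $H=V^{-1}\sum_{\rm core}m_iu_i=O(N)$. Then $\langle\mathbf n,U^\alpha\rangle=(1+H)V$, and (D.4) gives

$$
\chi(z)(1+H)=1,\qquad\chi(z)=\frac{3m_\circ/2}{Z_\circ z+\kappa_1m_\circ}+\frac{3m_\circ(r'-1)}{Z_\circ z+\kappa_2m_\circ}.
\tag{D.11}
$$

If $|\zeta|\ge10^{-3}$, then $\chi=O(m_\circ r'\mathrm e^\beta/N)=o(1/N)$, contradicting (D.11).

If $|\zeta|\le10^{-3}$, the inverse in (D.10) is within $0.01$ of $-S^{-1}$. Since $\mathbf h^\top S^{-1}\mathbf h\ge1/5$, we get $\operatorname{Re}H\le-N/6<-1$. But $\operatorname{Re}\chi>0$, which again contradicts (D.11).

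So $J|_{\mathcal H}$ is Hurwitz, and the equilibrium is strictly stable.

### D.5 Unit masses and integer positions

*Proof of Theorem 5.1.* Take $C_1=40B$ and $d_1$ large. The construction above gives a strictly stable equilibrium of (3.1).

By Proposition 3.1(2), we may make its masses rational. A common rescaling does not change the flow, so we may make them integers. By Proposition 3.1(3), we may then split all tokens into tokens of mass one.

By Kronecker's theorem, every nonempty open subset of $\mathbb T^r$ contains $\operatorname{diag}(\mathrm e^{\mathrm i\omega_\ell p})$ for infinitely many positive integers $p$. So distinct positive integer positions approximate the required rotations as closely as we wish. A second application of Proposition 3.1(2) gives a strictly stable equilibrium of the resulting RoPE system. Proposition 3.1(1) gives the open set of initial states. ∎
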